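\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,float}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Live}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Lall}{\Lambda_{\mathrm{all}}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{\textbf{Optimal Decoupling Variance Reduction:\\
Calibrating the Scaler of a Gated Compositional Bandit\\
under Unknown Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
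\maketitle

\begin{abstract}
The \emph{Decoupling Variance Reduction} theorem of \citet{GDCB} says that, in
the limit of a perfectly fitted context scaler, a bandit faces only its
intrinsic reward noise. We prove a finite-time version that includes the cost
of fitting the scaler and is minimax optimal up to logarithmic factors. Suppose
that there are $K$ arms and $N$ candidate reward models of eluder dimension $d$,
one of which is correct. Contexts and noise variances are adversarial, and the
variances are never revealed. We give one algorithm whose regret and cumulative
calibration error are, up to factors of $\log T$, of order
\[
  \sqrt{\min\{\Lall,\ d\Lambda\}\log N}+d\log N .
\]
Here $\Lambda$ is the total noise variance of the arms played in $T$ rounds,
and $\Lall$ is that of all arms, which equals $K\Lambda$ when the variance does
not depend on the arm. The best previous leading term in this setting was
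$d\sqrt{\Lambda\log N}$. The result closes both the weak-adversary gap and the
strong-adversary gap left by \citet{Jia}. It also tolerates misspecification.
From this we deduce that, in adversarial contextual bandits with $N$ reward
predictors, the number of predictors need only enter the regret additively. For
fixed $K$, this closes the $\sqrt N$ gap left by \citet{WLA}.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The cost of removing context variance}

In a Gated Decoupled Compositional Bandit (GDCB), a nominal arm $a$ is combined
with a context-dependent scaler $\delta_\theta(x)$ by an operator $\Phi$ and
then submitted to a gate \citep{GDCB}. A price multiplier adjusted for demand is
one example, and a dose adjusted for the patient is another. The main theorem of
that paper assumes
\begin{equation}\label{eq:gdcb}
  \E[r\mid a,x]=u\bigl(\Phi(a,\delta^*(x))\bigr)
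\end{equation}
for a utility $u$ and a latent scaler $\delta^*$. It concludes that, as the
fitted scaler converges to $\delta^*$, the average of $n_a$ residuals of arm $a$
has variance tending to $\sigma_R^2/n_a$, where $\sigma_R^2$ is the noise
variance. Variation of the context drops out.

This leaves open what it costs to reach that limit. A deployed system fits its
scaler from rewards that it pays for, on contexts that it does not choose, and
usually without knowing the noise level. We ask whether the total cost can still
be governed by the noise alone.

\subsection{The gap in the existing regret bounds}

Each scaler defines a reward model $f_\theta(x,a)=u(\Phi(a,\delta_\theta(x)))$.
The question is therefore one of variance-dependent regret with a general model
class. Table~\ref{tab:prior} lists the best bounds known to us.

\begin{table}[H]
\centering\small
\caption{Regret with a correctly specified class, omitting factors of $\log T$.}
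\label{tab:prior}
\begin{tabularx}{\textwidth}{XXl}
\toprule
\textbf{Work} & \textbf{Noise variances} & \textbf{Regret}\\
\midrule
\citet{Jia} & revealed in advance, same for all arms
  & $\sqrt{K\Lambda\log N}+d\log N$\\
\citet{Pac} & unknown but constant & $\sqrt{d\Lambda\log N}+d\log N$\\
\citet{Wang} & class models the full reward law
  & $\sqrt{d\Lambda\log N}+d\log N$\\
\citet{Jia,Pac} & unknown, arbitrary & $d\sqrt{\Lambda\log N}+d\log N$\\
\midrule
Theorem~\ref{thm:main} & unknown, same for all arms
  & $\sqrt{\min\{K,d\}\Lambda\log N}+d\log N$\\
Theorem~\ref{thm:main} & unknown, arbitrary & $\sqrt{d\Lambda\log N}+d\log N$\\
\bottomrule
\end{tabularx}
\end{table}

\citet[\S3]{Jia} identify two gaps. Against a \emph{weak} adversary, who sets
the variance before the arm is chosen, they ask for the first row without
revealed variances. Against a \emph{strong} adversary, who sets it afterwards,
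their upper and lower bounds differ by a factor $\sqrt d$.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{Optimal decoupling} (Theorem~\ref{thm:main} and
  Corollary~\ref{cor:opt}). A single algorithm, given no information about the
  variances, closes both gaps.
\item \textbf{Additive cost of scaler selection} (Theorem~\ref{thm:hints}).
  Suppose that rewards are adversarial and the best of $N$ predictors has total
  squared error $\Err$. For fixed $K$, we reduce the regret against a policy
  class from $\Ot(\sqrt{N\Err}\,T^{1/4}+N)$ to the optimal
  $\Ot(\sqrt{\Err}\,T^{1/4}+N)$.
\item \textbf{Instantiation} (\S\ref{sec:inst}). The first result extends to
  Lipschitz parametric scaler families, with no identifiability assumption.
\end{enumerate}

\subsection{Relationship to the GDCB paper}

Table~\ref{tab:gdcb} compares Theorem~\ref{thm:main} with the decoupling theorem
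of \citet{GDCB} and the regret bound derived from it there. That theorem also
contains a perturbation inequality for variances. It is an instance of the
triangle inequality in $L^2$, and we leave it as it is. Our proofs use no result
of that paper.

\begin{table}[H]
\centering\small
\caption{The two decoupling theorems when the scaler family contains $\delta^*$.}
\label{tab:gdcb}
\begin{tabularx}{\textwidth}{lXX}
\toprule
 & \citet{GDCB} & \textbf{This paper}\\
\midrule
Scaler fit & assumed identifiable and consistent & learned during play\\
Contexts & drawn from a distribution & chosen by an adaptive adversary\\
Noise & one level $\sigma_R^2$ & varies with round and arm\\
Context variance & vanishes in a limit & explicit bound at horizon $T$\\
Regret, gate aside & $\sqrt{KT\log T}+T/\sqrt{N_{\rm sup}}$, given
  $N_{\rm sup}$ supervised samples
  & $\Ot(\sigma_R\sqrt{\min\{K,d\}T}+d)$, calibration included\\
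\bottomrule
\end{tabularx}
\end{table}

\section{Related Work}

\subsection{Variance-Dependent Contextual Bandits}

For linear models, \citet{Zhao} obtain regret $\Ot(d\sqrt\Lambda+d)$ with
unknown variances, and \citet{HeGu} prove corresponding lower bounds. For a
fixed linear action set, \citet{Zhao26} go below the total-variance rate in
simple regret. For general classes, the closest works are those of
Table~\ref{tab:prior}. \citet{Ye} allow heavy tails. Their leading term grows
with the square root of an eluder-type dimension when variances are known, and
linearly otherwise. The Thompson sampling method of \citet{LiGu} needs the noise
level before each round.

\subsection{Bandits with Reward Predictors}

\citet{Ji} use predicted rewards to reduce variance in stochastic multi-armed
bandits. \citet{WLA} introduced contextual bandits with loss predictors and
settled the dependence on $T$ and a known $\Err$ for one predictor.
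Theorem~\ref{thm:hints} uses their action-remapping device.

\subsection{Origins of the Techniques}

Testing a mean by betting against it is developed by \citet{WSR}. \citet{LiJun}
use betting for variance-adaptive regression and suggest that it could improve
bandit bounds. Our multiplicative update is a relative of Prod \citep{CMS},
which \citet{Jia} also use. Our sampling rule descends from inverse gap
weighting \citep{AL,FR} and has the inverse-square form of INF \citep{AB}.
Raising weights until a constraint is met is the idea behind online set cover
\citep{Alon}. The bucketing argument for eluder dimension is due to \citet{RVR}.

To our knowledge, two ingredients are new. We raise weights so as to keep the
posterior variance comparable to the squared width of the confidence set. We
then let that variance determine both the sampling probabilities and the stakes.

\section{The Framework}

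\subsection{Notation}

Let $\X$ be the context space, $\A$ the nominal arm space and $T\ge2$ the
horizon. The learner has a class $\F$ of $N$ functions $\X\times\A\to[0,1]$. In
a GDCB these are the models $f_\theta$. If $u$ is also uncertain, $\F$ can range
over pairs $(u,\theta)$. Every class arises in this way: let the scaler output
the vector of mean rewards, let $\Phi$ select a coordinate, and let $u$ be the
identity.

\begin{definition}[Eluder dimension; \citealp{RVR}]\label{def:eluder}
$d_{\rm elu}(\F;\alpha)$ is the greatest length of a sequence
$(z_j,f_j,f_j')\in(\X\times\A)\times\F\times\F$ for which some $\rho\ge\alpha$
satisfies, for all $j$,
\[
  \sum_{i<j}\bigl(f_j(z_i)-f_j'(z_i)\bigr)^2\le\rho^2
  \qquad\text{and}\qquad |f_j(z_j)-f_j'(z_j)|>\rho .
\]
\end{definition}

Fix $d\ge\max\{1,d_{\rm elu}(\F;1/(2T))\}$ and a failure probability
$\eta\in(0,1)$. With $K$ the largest number of arms available in a round, put
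\[
  \bar d=\min\{N,\ d\lceil\log_2T\rceil\},\qquad
  \kappa=\min\{K,\bar d\},\qquad
  \iota=\ln(3NT/\eta)>1 .
\]
The letter $C$ denotes absolute constants, and $\Ot$ hides logarithmic factors.

\subsection{The protocol}

In each round $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*]
\item The environment, knowing the past, picks a context $x_t$ and a nonempty
  set $\A_t\subseteq\A$ of at most $K$ arms that the gate approves. For each
  $a\in\A_t$ it picks a reward law with mean $\mu_t(a)$ and variance
  $\sigma_t^2(a)$.
\item The learner sees $x_t$ and $\A_t$, and chooses $a_t\in\A_t$.
\item The learner sees a reward $r_t$ drawn from the law of $a_t$.
\end{enumerate}
The sets $\A_t$ may change arbitrarily. Whatever the gate does after a proposal
is part of the reward law, as in \eqref{eq:gdcb}. The strong adversary is
covered, since its response to each possible arm can be listed in step~1.

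Write $\E_t$ for expectation given the past and step~1 of round $t$. Define
\[
  R(T)=\sum_{t}\Bigl(\max_{a\in\A_t}\mu_t(a)-\mu_t(a_t)\Bigr),\qquad
  \Lambda=\sum_t\sigma_t^2(a_t),\qquad
  \Lall=\sum_t\sum_{a\in\A_t}\sigma_t^2(a),
\]
and let $V=\min\{\Lall,\ \bar d\Lambda\}$.

\subsection{Two core assumptions}

\begin{assumption}[Bounded rewards]\label{as:bdd}
All reward laws are supported on $[0,1]$.
\end{assumption}

\begin{assumption}[Approximate realisability]\label{as:real}
There are a fixed unknown $f^*\in\F$ and a known $\Err\ge0$ such that
$\varepsilon_t=\max_{a\in\A_t}|\mu_t(a)-f^*(x_t,a)|$ satisfies
$\sum_t\varepsilon_t^2\le\Err$ almost surely.
\end{assumption}

A correctly specified class has $\Err=0$.

\subsection{The Spread-and-Bet algorithm}\label{sec:alg}

The algorithm has a tolerance parameter $\tau\ge3/T$ and uses
\[
  m=50\bar d,\qquad k=\min\{K,9m\}\le450\kappa,\qquad
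  H_1=48m+\frac{k\Err}{\tau\iota}.
\]
It runs in epochs. Each epoch has a scale $H$, and the first has $H=H_1$. An
epoch starts with the set of \emph{live} models $\Live=\F$, a noise counter
$U=0$, and $B(f)=W(f)=1$ for all $f$. The number $W(f)$ is the wealth of a
gambler betting against $f$, and $B(f)$ is a bonus. Set
\[
  Z=\sum_{f\in\Live}\frac{B(f)}{W(f)},\qquad
  q(f)=\frac{B(f)}{Z\,W(f)}\quad(f\in\Live).
\]
For $a\in\A_t$, let $\hat f(a)$ and $s^2(a)$ be the mean and variance of
$f(x_t,a)$ under $f\sim q$. Let $\mathcal J(a)$ be the smallest interval
containing $\{f(x_t,a):f\in\Live\}$, and let $D(a)$ be its length. Round $t$ has
five steps.

\begin{enumerate}[leftmargin=*]
\item \textbf{Spread.} While some $a\in\A_t$ has $D(a)>\tau/3$ and
  $s^2(a)<D(a)^2/m$, perform a \emph{boost} at one such $a$: set
  \[
    B(f)\gets B(f)\Bigl(1+\frac{(f(x_t,a)-\hat f(a))^2}{D(a)^2}\Bigr)
    \qquad\text{for all }f\in\Live,
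  \]
  and then recompute $q$, $\hat f$ and $s$.

\item \textbf{Level.} For $\nu\ge\tau+\max_{a\in\A_t}\hat f(a)$, define
  \[
    \gamma(a)=\nu-\hat f(a),\qquad
    \lambda(a)=\min\Bigl\{1,\Bigl(3-\frac{\gamma(a)}{D(a)}\Bigr)_+\Bigr\},\qquad
    p(a)=\lambda(a)\frac{s^2(a)}{\gamma(a)^2},
  \]
  with $\lambda(a)=0$ if $D(a)=0$. Take the least such $\nu$ with
  $\sum_ap(a)\le1$. A subscript $t$ on any of these quantities refers to its
  value at this point.

\item \textbf{Play.} With probability $p_t(a)$, play $a$ and call the round a
  \emph{probe}. With the remaining probability, call the round \emph{free} and
  play a maximiser $a_t^\circ$ of $\hat f_t$.

\item \textbf{Bet} (probes only). With the stake
  $w_t(a)=\gamma_t(a)/(Hs_t^2(a))$, compute
  \[
    y_t(f)=\frac{w_t(a_t)}2
      \Bigl[(r_t-f(x_t,a_t))^2-(r_t-\hat f_t(a_t))^2\Bigr].
  \]
  Set $W(f)\gets W(f)(1+y_t(f))$ for each live $f$. Remove from $\Live$ every
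  $f$ with $W(f)>e^{2\iota}$.

\item \textbf{Rescale} (probes only). Let $\zeta_t$ be the distance from $r_t$
  to $\mathcal J_t(a_t)$. Add $v_t=\gamma_t(a_t)^2\zeta_t^2/s_t^2(a_t)$ to $U$.
  If $U>H^2\iota$, start a new epoch with scale $2H$.
\end{enumerate}

The sum $\sum_ap(a)$ is continuous in $\nu$ and vanishes for $\nu\ge4$, so
$\nu_t$ exists. The sum equals $1$ unless $\nu_t$ is at its lower limit. Hence
\begin{equation}\label{eq:free}
  \gamma_t(a_t^\circ)=\tau\qquad\text{in every free round.}
\end{equation}
If a round begins with $\Live$ empty, we play any approved arm, make no update
and put $\lambda_t=p_t=0$. This happens only on the failure event of the
analysis.

\section{Structural Theorems}

\subsection{Theorem 1 --- Optimal Decoupling Variance Reduction}

\begin{theorem}[Optimal Decoupling Variance Reduction]\label{thm:main}
Under Assumptions~\ref{as:bdd} and~\ref{as:real}, run Spread-and-Bet with
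$\tau=\max\{3/T,\sqrt{k\Err/T}\}$. With probability at least $1-\eta$, both the
regret $R(T)$ and the calibration error $\sum_t|\hat f_t(a_t)-\mu_t(a_t)|$ are
at most
\[
  \mathcal B=C\Bigl(\sqrt{\iota\min\{\Lall,\ \bar d\Lambda\}}
     +\bar d\,\iota+\sqrt{\kappa\Err T}\Bigr).
\]
On the same event, the residuals satisfy
\begin{equation}\label{eq:resid}
  \Lambda\le\sum_{t=1}^T\E_t\bigl[(r_t-\hat f_t(a_t))^2\bigm|a_t\bigr]
  \le\Lambda+\mathcal B .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
A probe lowers $\ln Z$ by $\gamma_t(a_t)/(4H)$, up to a noise term that the
counter $U$ controls. A boost raises $\ln Z$ by at most $1/m$. No live model can
collect a large bonus, and this limits an epoch to $8m\iota$ boosts. The wealth
against $f^*$ stays small, which bounds $Z$ from below. Together these facts
bound the cost of an epoch by $O(H\iota)$. Finally, $H$ stops doubling once
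$H^2\iota$ exceeds the observed noise. The full proof is in
Appendices~\ref{app:cal} and~\ref{app:main}.
\end{proof}

\begin{corollary}[Minimax optimality]\label{cor:opt}
Let $\Err=0$. The following hold with probability at least $1-\eta$, without
knowledge of $\Lambda_0$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item \textbf{Weak adversary.} If $\sum_t\max_a\sigma_t^2(a)\le\Lambda_0$, then
  $R(T)\le C(\sqrt{\min\{K,\bar d\}\Lambda_0\iota}+\bar d\iota)$.
\item \textbf{Strong adversary.} If $\Lambda\le\Lambda_0$, then
  $R(T)\le C(\sqrt{\min\{\bar d\Lambda_0,KT\}\,\iota}+\bar d\iota)$.
\end{enumerate}
For $K\ge2$ and $2\le d\le\sqrt{KT}$, both rates are minimax optimal up to
factors of $\iota$ and $\log T$.
\end{corollary}

\begin{proof}
In (a) we have $V\le\kappa\Lambda_0$, and in (b) we have
$V\le\min\{\bar d\Lambda_0,KT\}$. \citet[\S3.1--3.2]{Jia} construct correctly
specified classes with at most $K$ arms, eluder dimension at most $d$ and
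variance budget $\Lambda_0$ on which every algorithm has regret
\[
  \Omega\Bigl(\sqrt{\min\{K,d\}\Lambda_0}+\min\{d,\sqrt{KT}\}\Bigr)
  \quad\text{and}\quad
  \Omega\Bigl(\min\{\sqrt{d\Lambda_0}+d,\ \sqrt{KT}\}\Bigr)
\]
against the weak and the strong adversary respectively.
\end{proof}

For $d>\sqrt{KT}$, both lower bounds are of order $\sqrt{KT}$, and SquareCB
\citep{FR} attains this up to logarithms. The minimax rate is therefore
determined in that range as well.

\paragraph{Implication.}
Suppose that $\Err=0$ and every noise variance equals $\sigma_R^2$. By
\eqref{eq:resid}, the average second moment of the residuals is
$\sigma_R^2+\Ot(\sigma_R\sqrt{\kappa/T}+d/T)$, however strongly the context
moves the mean reward.

\subsection{Theorem 2 --- Additive Cost of Scaler Selection}

When no model is exact, a second bandit loop can use the free rounds to correct
the scaler. We analyse this in the adversarial model of \citet{WLA}. There
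$\A_t=\{1,\dots,K\}$, the contexts and reward vectors $\mu_t\in[0,1]^K$ are
fixed in advance, and $r_t=\mu_t(a_t)$. Their $N$ predictors form a class $\F$
once the predictions are appended to the context. As in their work, a bound
$\Err$ on the error of the best predictor is known.

\begin{theorem}[Additive Cost of Scaler Selection]\label{thm:hints}
In this model, let $\Pi$ be a finite set of policies $\X\to\{1,\dots,K\}$ with
$|\Pi|\ge2$ and $K\ln|\Pi|\le T$. Under Assumption~\ref{as:real}, there is an
algorithm with
\[
  \max_{\pi\in\Pi}\E\sum_{t=1}^T\bigl(\mu_t(\pi(x_t))-\mu_t(a_t)\bigr)
  \le C\Bigl(\sqrt{\kappa\Err}\,(KT\ln|\Pi|)^{1/4}+\bar d\ln(NT)\Bigr).
\]
Here $\kappa\le K$ and $\bar d\le N$.
\end{theorem}

\begin{proof}[Proof sketch]
The probes cost $O(\bar d\iota+k\Err/\tau)$. In free rounds we run Exp4 on the
arms predicted to be within $4\tau$ of the best. Up to errors already counted,
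their rewards lie in a window of length $8\tau$, so Exp4 costs
$O(\tau\sqrt{KT\ln|\Pi|})$. Balancing $\tau$ gives the bound. The full proof is
in Appendix~\ref{app:hints}.
\end{proof}

\paragraph{Implication.}
Suppressing $K$ and $\ln|\Pi|$, \citet{WLA} obtain regret
$O(\min\{\sqrt{N\Err}\,T^{1/4}+N,\sqrt T\})$. Their Theorem~3 gives the lower
bound $\widetilde\Omega(\sqrt\Err(KT)^{1/4}+N)$ for $N,\Err\le\sqrt T$.
Theorem~\ref{thm:hints} matches this in $N$, $\Err$ and $T$ up to logarithms.
For $N=\Err=T^{1/3}$, for example, the regret falls from $T^{1/2}$ to $T^{5/12}$.

\section{Instantiation}\label{sec:inst}

\begin{corollary}[Lipschitz scaler families]
Assume \eqref{eq:gdcb}, with the rewards and $u$ taking values in $[0,1]$ and
all noise variances at most $\sigma_R^2$. Let $u$ be $L_u$-Lipschitz, and let
$\Phi$ be $L_\Phi$-Lipschitz in the scaler. Let $\Theta$ lie in the unit ball of
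$\mathbb R^P$, with
$\|\delta_\theta-\delta_{\theta'}\|_\infty\le L_\delta\|\theta-\theta'\|$.
Suppose that some $\theta\in\Theta$ has
$\|\delta_\theta-\delta^*\|_\infty\le\varepsilon$, where $\varepsilon$ is known,
and let $d\ge1$ bound $d_{\rm elu}(\{f_\theta\};1/(2T))$. Then, without knowledge
of $\sigma_R$, one can achieve with probability at least $1-\eta$
\[
  R(T)=\Ot\Bigl(\sigma_R\sqrt{P\min\{K,d\}\,T}+Pd
       +\sqrt{\min\{K,d\}}\;L_uL_\Phi\,\varepsilon T\Bigr).
\]
\end{corollary}

\begin{proof}
Put $L=\max\{1,L_uL_\Phi L_\delta\}$. Let $\F$ consist of the $f_\theta$ with
$\theta$ in a maximal $1/(LT)$-separated subset of $\Theta$. Then
$N\le(1+2LT)^P$, and passing to a subclass does not increase the eluder
dimension. Assumption~\ref{as:real} holds with
$\Err=T(L_uL_\Phi\varepsilon+1/T)^2$, and $V\le\kappa\sigma_R^2T$. Apply
Theorem~\ref{thm:main}.
\end{proof}

The setting of \citet{GDCB}, in which an $\varepsilon$-accurate $\hat\theta$ is
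supplied, is the case $\F=\{f_{\hat\theta}\}$. The algorithm then never probes,
and its regret is at most $2L_uL_\Phi\varepsilon T$.

\section{Open Problems and Future Work}

\paragraph{Regression oracles.}
Can the rate of Theorem~\ref{thm:main} be reached when $\F$ is accessible only
through a regression oracle?

\paragraph{The number of arms.}
Theorem~\ref{thm:hints} exceeds the known lower bound by a factor $\sqrt\kappa$.
We do not know whether this factor is necessary.

\section{Limitations}

\begin{itemize}[leftmargin=*]
\item \textbf{Computation.} The running time is polynomial in $N$, $K$ and $T$,
  and hence exponential in the parameter dimension $P$.
\item \textbf{Known quantities.} The algorithm needs the reward range and bounds
  on $d$ and $\Err$.
\item \textbf{Lower-order term.} We do not claim that the factor $\iota$ in
  $\bar d\iota$ is needed. For linear classes, \citet{Zhao} have a smaller
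  additive term.
\item \textbf{Gate.} Regret is measured against the best approved arm, so it
  excludes any loss caused by the gate itself.
\end{itemize}

\section{Discussion}

Weighted regression divides each observation by its noise variance, which must
then be known. Spread-and-Bet divides by the posterior variance $s^2$, which the
learner computes. Its probabilities and stakes satisfy $pw^2s^2=\lambda/H^2$, so
the noise of each arm enters with a coefficient $\lambda\le1$. This gives
$\Lall$. Spreading ensures in addition that $\lambda\le9mp$, so the noise of an
arm counts only in proportion to how often the arm is played. This gives
$\bar d\Lambda$.

\section{Conclusion}

Context variance can be removed from the leading term of the regret at a finite
horizon, while the scaler is being learned and without knowledge of the noise.
With a correctly specified family, what remains is a term set by the noise and
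an additive term set by the eluder dimension. Both are necessary up to
logarithmic factors.

\begin{thebibliography}{99}\small

\bibitem[Abe and Long(1999)]{AL}
N.~Abe and P.~Long. Associative reinforcement learning using linear
probabilistic concepts. \emph{ICML}, 1999.

\bibitem[Alon et~al.(2009)]{Alon}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder and J.~Naor. The online set cover
problem. \emph{SIAM J. Comput.}, 39, 2009.

\bibitem[Audibert and Bubeck(2009)]{AB}
J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic
bandits. \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{Auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic
multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{BCB}
S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic
multi-armed bandit problems. \emph{Found. Trends Mach. Learn.}, 5, 2012.

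\bibitem[Cesa-Bianchi et~al.(2007)]{CMS}
N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for
prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Foster and Rakhlin(2020)]{FR}
D.~Foster and A.~Rakhlin. Beyond UCB: optimal and efficient contextual bandits
with regression oracles. \emph{ICML}, 2020.

\bibitem[He and Gu(2026)]{HeGu}
J.~He and Q.~Gu. Variance-dependent regret lower bounds for contextual bandits.
\emph{ICLR}, 2026. arXiv:2503.12020.

\bibitem[Ji et~al.(2025)]{Ji}
W.~Ji, Y.~Pan, R.~Zhu and L.~Lei. Multi-armed bandits with machine
learning-generated surrogate rewards. arXiv:2506.16658, 2025.

\bibitem[Jia et~al.(2024)]{Jia}
Z.~Jia, J.~Qian, A.~Rakhlin and C.-Y.~Wei. How does variance shape the regret in
contextual bandits? \emph{NeurIPS}, 2024. arXiv:2410.12713.

\bibitem[Li and Gu(2025)]{LiGu}
X.~Li and Q.~Gu. Variance-aware feel-good Thompson sampling for contextual
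bandits. \emph{NeurIPS}, 2025. arXiv:2511.02123.

\bibitem[Li and Jun(2025)]{LiJun}
Y.~Li and K.-S.~Jun. Second-order bounds for $[0,1]$-valued regression via
betting loss. arXiv:2507.12584, 2025.

\bibitem[Miroshnichenko(2026)]{GDCB}
O.~Miroshnichenko. Gated decoupled compositional bandits: a unified theory of
contextual bandits with supervised-calibrated action scaling and pre-execution
gating. arXiv:2608.21993, 2026.

\bibitem[Pacchiano(2025)]{Pac}
A.~Pacchiano. Second order bounds for contextual bandits with function
approximation. \emph{ICLR}, 2025. arXiv:2409.16197.

\bibitem[Russo and Van~Roy(2013)]{RVR}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of
optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Wang et~al.(2024)]{Wang}
K.~Wang, O.~Oertell, A.~Agarwal, N.~Kallus and W.~Sun. More benefits of being
distributional: second-order bounds for reinforcement learning. \emph{ICML},
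2024.

\bibitem[Waudby-Smith and Ramdas(2024)]{WSR}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by
betting. \emph{J. R. Stat. Soc. B}, 86, 2024.

\bibitem[Wei et~al.(2020)]{WLA}
C.-Y.~Wei, H.~Luo and A.~Agarwal. Taking a hint: how to leverage loss predictors
in contextual bandits? \emph{COLT}, 2020. arXiv:2003.01922.

\bibitem[Ye et~al.(2025)]{Ye}
C.~Ye, Y.~Jin, A.~Agarwal and T.~Zhang. Catoni contextual bandits are robust to
heavy-tailed rewards. arXiv:2502.02486, 2025.

\bibitem[Zhao et~al.(2023)]{Zhao}
H.~Zhao, J.~He, D.~Zhou, T.~Zhang and Q.~Gu. Variance-dependent regret bounds
for linear bandits and reinforcement learning: adaptivity and computational
efficiency. \emph{COLT}, 2023.

\bibitem[Zhao et~al.(2026)]{Zhao26}
H.~Zhao, T.~Jin, W.~Wang, V.~Y.~F.~Tan, P.~Xu and Q.~Gu. Breaking the total
variance barrier: sharp sample complexity for linear heteroscedastic bandits
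with fixed action set. arXiv:2607.23679, 2026.

\end{thebibliography}

\appendix

\section{Formal Proofs}

\subsection{The calibration lemma}\label{app:cal}

Both theorems follow from one lemma. Define
\[
  \Delta_t(a)=f^*(x_t,a)-\hat f_t(a),\qquad
  I_t=\frac12\sum_{a\in\A_t}\frac{\lambda_t(a)\Delta_t(a)^2}{\gamma_t(a)},\qquad
  Q=\sum_{t\text{ probe}}\gamma_t(a_t)+2\sum_{t=1}^TI_t .
\]

\begin{lemma}[Calibration]\label{lem:cal}
Under Assumptions~\ref{as:bdd} and~\ref{as:real}, run Spread-and-Bet with any
$\tau\ge3/T$ and any rule for choosing an approved arm in free rounds. Each
epoch contains at most $8m\iota$ boosts. With probability at least $1-\eta$, the
model $f^*$ is always live and
\begin{align}
  |\Delta_t(a)|&\le\tfrac12\gamma_t(a)+I_t
     \qquad\text{for all $t$ and all $a\in\A_t$},\label{eq:point}\\
  Q&\le C\bigl(\sqrt{\iota V}+\bar d\iota+k\Err/\tau\bigr).\label{eq:Q}
\end{align}
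\end{lemma}

\begin{proof}
There are six steps. The first three are deterministic and bound $Z$ from above.
The fourth bounds $Z$ from below. The last two prove \eqref{eq:Q} and
\eqref{eq:point}.

\paragraph{Step 1: Consequences of spreading.}
Suppose that $\lambda_t(a)>0$, and drop $t$ and $a$ from the notation. Then
$\tau\le\gamma<3D\le3$. In particular $D>\tau/3$, so the spreading loop ended
with $s^2\ge D^2/m>0$. Since $H\ge48m$,
\begin{equation}\label{eq:basic}
  \frac{\gamma^2}{s^2}\le9m,\qquad
  wD\le\frac{3m}H\le\frac1{16},\qquad
  ws^2=\frac\gamma H,\qquad
  pw=\frac{\lambda}{H\gamma}.
\end{equation}
As $\lambda=p\gamma^2/s^2$ for such arms, we have for all arms
\begin{equation}\label{eq:lambda}
  \lambda_t(a)\le\min\{1,\ 9m\,p_t(a)\},\qquad\text{and so}\qquad
  \sum_a\lambda_t(a)\le k .
\end{equation}

\paragraph{Step 2: The potential.}
Consider a probe, and evaluate everything at the played arm. For live $f$,
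\begin{equation}\label{eq:y}
  y(f)=w\,(\hat f-f)\Bigl(r-\frac{f+\hat f}2\Bigr).
\end{equation}
Both $f$ and $\hat f$ lie in $\mathcal J$. Hence $|\hat f-f|\le D$, and the last
factor has absolute value at most $\min\{1,\zeta+D\}$. It follows that
$|y(f)|\le1/16$, so wealth stays positive. Moreover,
\[
  \E_{f\sim q}\,y(f)=\frac{ws^2}2=\frac{\gamma}{2H},\qquad
  \E_{f\sim q}\,y(f)^2\le2w^2s^2\zeta^2+2w^2s^2D^2
     \le\frac{2v}{H^2}+\frac{\gamma}{8H}.
\]
For $|y|\le1/2$ we have $1/(1+y)\le1-y+2y^2$. The wealth update therefore
multiplies $Z$ by
\[
  \E_{f\sim q}\frac1{1+y(f)}\le1-\frac\gamma{4H}+\frac{4v}{H^2}.
\]
Removing models only lowers $Z$. A boost multiplies $Z$ by $1+s^2/D^2\le1+1/m$.

At any moment of an epoch, let $n$ be its number of boosts so far, and let $G$
be the sum of $\gamma_t(a_t)$ over its probes so far. We regard steps~4 and~5 of
a round as simultaneous. Each $v_t$ is at most $9m$, so
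$U\le H^2\iota+9m\le\frac54H^2\iota$, even after the last probe of the epoch.
The epoch starts with $\ln Z=\ln N\le\iota$. Hence
\begin{equation}\label{eq:Z}
  \ln Z\le6\iota+\frac nm-\frac G{4H}.
\end{equation}

\paragraph{Step 3: Counting boosts.}
Consider the first $n$ boosts of an epoch, and put $\beta=8\iota+n/m$. Let the
$j$th boost take place at the context--arm pair $z_j$, with mean $c_j$ and width
$D_j$. Let $f$ be live at boost $j$. Just after that boost we have
$B(f)\le ZW(f)\le Ze^{2\iota}$, so $\ln B(f)\le\beta$ by \eqref{eq:Z}.

The model $f$ was also live at every boost $i\le j$, so $|f(z_i)-c_i|\le D_i$.
Since $\ln(1+\xi)\ge2\xi/3$ on $[0,1]$, we obtain
\begin{equation}\label{eq:bonus}
  \sum_{i\le j}\frac{(f(z_i)-c_i)^2}{D_i^2}\le\frac{3\beta}2
  \qquad\text{for every $f$ live at boost $j$.}
\end{equation}
Choose $f_j,f_j'$ live at boost $j$ with $|f_j(z_j)-f_j'(z_j)|=D_j$. We bound
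$n$ in two ways.

\emph{By cardinality.} At $z_j$, one of $f_j,f_j'$ is at distance at least
$D_j/2$ from $c_j$. Charge boost $j$ to that model. Applying \eqref{eq:bonus} at
the last boost charged to a model shows that it is charged at most $6\beta$
times. Thus $n\le6\beta N$.

\emph{By eluder dimension.} From \eqref{eq:bonus},
\[
  \sum_{i<j}\frac{(f_j(z_i)-f_j'(z_i))^2}{D_i^2}\le6\beta .
\]
We have $1/T\le\tau/3<D_j\le1$. So each $D_j$ lies in an interval $(\rho,2\rho]$
with $\rho=2^{-l}$ and $1\le l\le\lceil\log_2T\rceil$. Each such $\rho$ is at
least $1/(2T)$.

Fix $\rho$ and keep only the boosts whose width is in $(\rho,2\rho]$. Among
these,
\[
  \sum_{i<j}(f_j(z_i)-f_j'(z_i))^2\le24\beta\rho^2 .
\]
Distribute them, in order, among $\lceil24\beta\rceil\le25\beta$ initially empty
buckets. Put $j$ into a bucket whose current members contribute at most $\rho^2$
to this sum. Such a bucket exists by averaging. Each bucket is then a sequence
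as in Definition~\ref{def:eluder}, so it has at most $d$ members. Summing over
$\rho$ gives $n\le25\beta d\lceil\log_2T\rceil$.

Together, the two bounds give $n\le25\beta\bar d=m\beta/2=4m\iota+n/2$, that is,
$n\le8m\iota$. This holds for every finite initial run of boosts, so the
spreading loop terminates. Inequality \eqref{eq:Z} becomes
\begin{equation}\label{eq:Zup}
  \ln Z\le14\iota-\frac G{4H}.
\end{equation}

\paragraph{Step 4: The wealth against $f^*$.}
Put $b_t(a)=\mu_t(a)-f^*(x_t,a)$ and
$M_t=\sum_a\lambda_t(a)b_t(a)^2/\gamma_t(a)$. By \eqref{eq:lambda} and
$\gamma_t\ge\tau$,
\begin{equation}\label{eq:M}
  \sum_{t=1}^TM_t\le\frac{k\Err}\tau\le H_1\iota .
\end{equation}
Set $y_t(f^*)=0$ in free rounds. While $f^*$ is live, \eqref{eq:y} and
\eqref{eq:basic} give
\[
  \E_t\,y_t(f^*)
  =-\sum_a\frac{\lambda_t(a)}{H\gamma_t(a)}\,
      \Delta_t(a)\Bigl(\frac{\Delta_t(a)}2+b_t(a)\Bigr)
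  \le\frac{M_t-I_t/2}H,
\]
where we used $-\Delta b\le\Delta^2/4+b^2$.

Fix an epoch index. The epoch begins at a stopping time. Consider
\[
  W(f^*)\exp\Bigl(\frac1H\sum_t\bigl(I_t/2-M_t\bigr)\Bigr),
\]
with the sum over the completed rounds of the epoch. Stop this process when the
epoch ends or $f^*$ is removed. Since $1+\xi\le e^\xi$, it is a nonnegative
supermartingale starting at $1$. By Ville's inequality, it ever exceeds
$e^\iota$ with probability at most $e^{-\iota}$.

There are at most $T$ epochs. So, outside an event of probability
$Te^{-\iota}$, \eqref{eq:M} shows that in every epoch
\begin{equation}\label{eq:W}
  \ln W(f^*)+\frac1{2H}\sum_tI_t\le2\iota,
\end{equation}
up to and including the stopping time. Removal requires $\ln W(f^*)>2\iota$, so
$f^*$ is never removed. As $B(f^*)\ge1$, we also have $Z\ge1/W(f^*)$. Combining
this with \eqref{eq:Zup} and \eqref{eq:W} gives $G+2\sum_tI_t\le64H\iota$ for
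each epoch. The scales double, so
\begin{equation}\label{eq:QH}
  Q\le128H_*\iota,
\end{equation}
where $H_*$ is the scale used in round $T$.

\paragraph{Step 5: The final scale.}
Set $v_t=0$ outside probes. If $H_*>H_1$, the preceding epoch ended with
$U>H_*^2\iota/4$. In either case,
\begin{equation}\label{eq:H}
  H_*\iota\le H_1\iota+2\Bigl(\iota\sum_tv_t\Bigr)^{1/2}.
\end{equation}

For adapted variables $X_t\in[0,c]$, each of the inequalities
\begin{equation}\label{eq:conc}
  \sum_tX_t\le2\sum_t\E_tX_t+c\iota,\qquad
  \sum_t\E_tX_t\le2\sum_tX_t+2c\iota
\end{equation}
fails with probability at most $e^{-\iota}$. Indeed, $e^\xi\le1+2\xi$ and
$e^{-\xi}\le1-\xi/2$ on $[0,1]$. Hence $\exp(\sum_t(X_t-2\E_tX_t)/c)$ and
$\exp(\sum_t(\frac12\E_tX_t-X_t)/c)$ have mean at most $1$, and Markov's
inequality applies.

Apply the first inequality of \eqref{eq:conc} to
\[
  X_t=\frac{\gamma_t(a_t)^2}{s_t^2(a_t)}\bigl(r_t-f^*(x_t,a_t)\bigr)^2
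  \ \text{ in probes},\qquad X_t=0\ \text{ otherwise}.
\]
By \eqref{eq:basic}, $X_t\in[0,9m]$. When $f^*$ is live,
$f^*(x_t,a_t)\in\mathcal J_t(a_t)$, and so $v_t\le X_t$. Since $\gamma_t(a)\le3$
wherever $\lambda_t(a)>0$,
\[
  \E_tX_t=\sum_a\lambda_t(a)\bigl(\sigma_t^2(a)+b_t(a)^2\bigr)
  \le\sum_a\lambda_t(a)\sigma_t^2(a)+3M_t .
\]
Write $S=\sum_t\sum_a\lambda_t(a)\sigma_t^2(a)$. Using \eqref{eq:M}, we get
\[
  \sum_tv_t\le2S+6H_1\iota+9m\iota\le2S+7H_1\iota .
\]
Since $2\sqrt{7H_1}\le H_1$, inequality \eqref{eq:H} yields
\begin{equation}\label{eq:HS}
  H_*\iota\le2H_1\iota+3\sqrt{\iota S}.
\end{equation}

It remains to bound $S$. By \eqref{eq:lambda}, $S\le\Lall$. By
\eqref{eq:lambda} again and the second inequality of \eqref{eq:conc}, applied to
$\sigma_t^2(a_t)\in[0,1]$,
\[
  S\le9m\sum_t\E_t\,\sigma_t^2(a_t)\le18m(\Lambda+\iota)
   =900\,\bar d\,(\Lambda+\iota).
\]
Thus $S\le900(V+\bar d\iota)$. Substituting this and
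$H_1\iota=2400\bar d\iota+k\Err/\tau$ into \eqref{eq:HS} and \eqref{eq:QH}
proves \eqref{eq:Q}. The total failure probability is at most
$(T+2)e^{-\iota}\le\eta$.

\paragraph{Step 6: The pointwise bound.}
If $\gamma_t(a)>2D_t(a)$, then $|\Delta_t(a)|\le D_t(a)<\gamma_t(a)/2$, because
$f^*$ is live. Otherwise $\lambda_t(a)=1$, and
\[
  |\Delta_t(a)|\le\frac{\gamma_t(a)}2+\frac{\Delta_t(a)^2}{2\gamma_t(a)}
  \le\frac{\gamma_t(a)}2+I_t .
\]
This proves \eqref{eq:point}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}
(Optimal Decoupling Variance Reduction)}\label{app:main}

\begin{proof}
Work on the event of Lemma~\ref{lem:cal}.

\paragraph{Step 1: One round.}
By \eqref{eq:point}, every approved arm satisfies
\begin{equation}\label{eq:mu}
  |\mu_t(a)-\hat f_t(a)|\le\tfrac12\gamma_t(a)+I_t+\varepsilon_t,
  \qquad\text{where }\hat f_t(a)=\nu_t-\gamma_t(a).
\end{equation}
Hence
\[
  \max_a\mu_t(a)\le\nu_t+I_t+\varepsilon_t,\qquad
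  \mu_t(a_t)\ge\nu_t-\tfrac32\gamma_t(a_t)-I_t-\varepsilon_t .
\]
The regret and the calibration error of round $t$ are therefore each at most
$\frac32\gamma_t(a_t)+2I_t+2\varepsilon_t$.

\paragraph{Step 2: Summation.}
By \eqref{eq:free} and Cauchy--Schwarz, these bounds sum to at most
$\frac32Q+\frac32\tau T+2\sqrt{\Err T}$. The choice of $\tau$ gives
$k\Err/\tau\le\sqrt{k\Err T}$ and $\tau T\le3+\sqrt{k\Err T}$. Now \eqref{eq:Q}
and $k\le450\kappa$ give the bound $\mathcal B$.

\paragraph{Step 3: Residuals.}
The $t$th term of \eqref{eq:resid} equals
$\sigma_t^2(a_t)+(\mu_t(a_t)-\hat f_t(a_t))^2$. Since
$|\mu_t(a_t)-\hat f_t(a_t)|\le1$, the squares sum to at most the calibration
error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hints}
(Additive Cost of Scaler Selection)}\label{app:hints}

\begin{proof}
We use the following guarantee for Exp4 \citep{Auer}, in the form given by
\citet[Theorem~4.2]{BCB}. Suppose that each loss vector $\ell_t\in[0,1]^K$ is
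chosen, possibly adaptively, before Exp4 draws its arm $\tilde a_t$, and that
Exp4 observes only $\ell_t(\tilde a_t)$. Then, for each $\pi\in\Pi$,
\[
  Y_\pi=\sum_{t=1}^T\bigl(\ell_t(\tilde a_t)-\ell_t(\pi(x_t))\bigr)
  \quad\text{satisfies}\quad
  \E Y_\pi\le\sqrt2\,\Gamma,\qquad\Gamma=\sqrt{KT\ln|\Pi|}.
\]
Our hypotheses give $1\le\Gamma\le T$.

\paragraph{Step 1: The algorithm.}
Run Spread-and-Bet with $\eta=1/T$ and $\tau=\max\{3/T,\sqrt{k\Err/\Gamma}\}$.
Once a round has been declared free, define
\[
  \phi_t(a)=\begin{cases}a&\text{if }\gamma_t(a)\le5\tau,\\
                         a_t^\circ&\text{otherwise,}\end{cases}
  \qquad
  \ell_t(a)=\operatorname{clip}_{[0,1]}
     \Bigl(\frac{\nu_t-\mu_t(\phi_t(a))}{8\tau}\Bigr).
\]
Draw $\tilde a_t$ from Exp4 and play $a_t=\phi_t(\tilde a_t)$. The observed
reward determines $\ell_t(\tilde a_t)$, which we return to Exp4. In probes, and
in rounds with $\Live$ empty, ignore the draw of Exp4 and set $\ell_t=0$.

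\paragraph{Step 2: One round.}
Work on the event of Lemma~\ref{lem:cal}, and put
$J_t=I_t+\varepsilon_t^2/(2\tau)$. From \eqref{eq:mu} and
$\varepsilon_t\le\tau/2+\varepsilon_t^2/(2\tau)$,
\begin{equation}\label{eq:window}
  \frac{\gamma_t(a)-\tau}2-J_t\le\nu_t-\mu_t(a)\le\frac{3\gamma_t(a)+\tau}2+J_t
  \qquad\text{for all }a .
\end{equation}
Since $\gamma_t\ge\tau$, a probe loses at most $2\gamma_t(a_t)+2J_t$ against any
arm.

Now consider a free round. By \eqref{eq:free} and \eqref{eq:window},
$\nu_t-\mu_t(a_t^\circ)\le2\tau+J_t$. If $\gamma_t(a)>5\tau$, then
$\nu_t-\mu_t(a)\ge2\tau-J_t$. Therefore $\mu_t(a)\le\mu_t(\phi_t(a))+2J_t$ for
every $a$.

Also $\tau\le\gamma_t(\phi_t(a))\le5\tau$, so \eqref{eq:window} places
$\nu_t-\mu_t(\phi_t(a))$ in $[-J_t,\,8\tau+J_t]$. This quantity thus differs
from $8\tau\ell_t(a)$ by at most $J_t$. It follows that
\[
  \mu_t(\pi(x_t))-\mu_t(a_t)
  \le4J_t+8\tau\bigl(\ell_t(\tilde a_t)-\ell_t(\pi(x_t))\bigr).
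\]

\paragraph{Step 3: Summation.}
Let $R_\pi=\sum_t(\mu_t(\pi(x_t))-\mu_t(a_t))$. On the event of the lemma,
Step~2 gives
\[
  R_\pi-8\tau Y_\pi\le2Q+2\Err/\tau .
\]
The complementary event has probability at most $1/T$, and on it
$R_\pi-8\tau Y_\pi\le(1+8\tau)T$. Rewards are deterministic given the arm, so
$V=0$ in \eqref{eq:Q}. Taking expectations,
\[
  \E R_\pi\le C\bigl(\bar d\iota+k\Err/\tau\bigr)+1+8\tau+8\sqrt2\,\tau\Gamma .
\]
The choice of $\tau$ gives $k\Err/\tau\le\sqrt{k\Err\Gamma}$ and
$\tau\le\tau\Gamma\le3+\sqrt{k\Err\Gamma}$. Finally, $k\le450\kappa$ and
$\iota=\ln(3NT^2)\le4\ln(NT)$, which proves the theorem.
\end{proof}

\end{document}
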